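# The Free-Energy Dissimilarity Is Euclidean Only for the Harmonic Oscillator

Claude

*Autonomous unpublished manuscript*

## Abstract

EntroPath embeds data by passing the negative logarithm of a diffusion kernel to multidimensional scaling (MDS) as a matrix of squared distances. Its continuum model is the heat kernel of a Schrödinger operator $H=-\Delta+V$. We ask when this dissimilarity is exactly a squared Euclidean distance, and give a complete answer. If it is one at a single diffusion time, even in infinite dimension, then the manifold is $\mathbb R^d$ up to a null set and $V$ is a polynomial of degree at most two. Equivalently, the Gauss and Mehler kernels are the only heat kernels all of whose positive entrywise powers are positive semidefinite. We assume no compactness, completeness or curvature bound. We also prove a sharp lower bound on the eigenvalues of kernels whose dissimilarity is Euclidean. It shows, for example, that on a bounded domain or a sphere of dimension at least two, the $k$-step Gaussian affinity gives a Euclidean dissimilarity only for $k=1$.

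## 1 Introduction

**Motivation.** Rola's EntroPath [1] starts from an affinity matrix $A$ and forms $S=(A/\lambda_{\max})^k$, the symmetrised $k$-step kernel of the maximum entropy random walk (MERW). It then embeds the free-energy dissimilarity $-\log S_{ij}$, or its normalised form
$$-2\log\frac{S_{ij}}{\sqrt{S_{ii}S_{jj}}}.$$
The continuum model of $S$ is the heat kernel of $-\Delta+V$, where the continuous potential $V$ comes from the degrees. Appendix C.3 of [1] interprets the normalised form as a squared distance between feature vectors, under a positivity condition that it notes can fail. This suggests a question.

> For which manifolds, potentials and diffusion times do these feature vectors exist?

There are reasons to expect many examples. At depth one, a Gaussian affinity returns a multiple of the ambient squared distance. At large times, the dissimilarity on a closed manifold is Euclidean to leading order (Remark 2.3). The potential is also a free function, which one might tune to offset curvature at the chosen time. We show that the only examples are the explicit Gaussian ones.

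**Contributions.**

- We classify the Schrödinger operators whose dissimilarity is Euclidean at some time (Theorem 4.1). Earlier results, combined with Varadhan's formula, constrain the manifold only if the property holds along a sequence $t\to0$. Here one time determines the manifold, the form of the potential and the boundary condition.
- We prove a sharp eigenvalue lower bound for general kernels with Euclidean dissimilarity (Theorem 5.1). It gives a threshold for spectral filters and an obstruction at finite depth $k$.
- We show that these obstructions produce a negative MDS eigenvalue of order $n$ on $n$ samples, for both forms of the dissimilarity (Proposition 6.1).

**Paper organisation.** Section 2 fixes the setting and Section 3 describes the kernel structure. Section 4 states the rigidity theorem, whose full proof is in Appendix A. Sections 5 and 6 treat other kernels and finite samples. Section 7 discusses related work and Section 8 concludes.

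## 2 Free-Energy Dissimilarity

### 2.1 Setup and notation

Let $\mathcal M$ be a connected smooth Riemannian manifold of dimension $d\ge1$ without boundary, and let $V$ be real and continuous. Let $H$ be any self-adjoint operator on $L^2(\mathcal M)$ that is bounded below and extends $-\Delta+V$ on $C_c^\infty(\mathcal M)$. A manifold with boundary is covered by taking its interior, with the boundary condition encoded in $H$. Inner products are linear in the first argument.

Let $\mathcal R$ be the set of $C^1$ functions whose distributional Laplacian is continuous. These functions lie in $W^{2,p}_{\rm loc}$ for all $p<\infty$. Hence $\mathcal R$ is closed under products and smooth compositions, with the usual rules for $\Delta$.

Every $f\in\bigcap_j\operatorname{Dom}H^j$ lies in $\mathcal R$. Indeed, if all such $f$ are in $L^p_{\rm loc}$, then $\Delta f=Vf-Hf$ puts them in $W^{2,p}_{\rm loc}$. Sobolev embedding improves $p$, and finitely many iterations give the claim.

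By the closed graph theorem, $e^{-\tau H}$ maps $L^2$ continuously into $C^1(\mathcal M)$. So there are vectors $\kappa_x^\tau\in L^2$, continuous in $x$, with
$$(e^{-\tau H}h)(x)=\langle h,\kappa^\tau_x\rangle,\qquad \kappa_x^{\tau+\tau'}=e^{-\tau' H}\kappa_x^\tau .$$
The heat kernel is $K_t(x,y)=\langle\kappa_y^{t/2},\kappa_x^{t/2}\rangle$, and $K_t(\cdot,y)=\kappa^t_y\in\mathcal R$. We assume $K_t>0$, so that its logarithm is defined. This holds on closed manifolds and for the usual Dirichlet and Neumann conditions.

### 2.2 Definition and basic properties

**Definition 2.1 (Euclidean dissimilarity).** For a symmetric kernel $K>0$ on a set $X$, put
$$D_K(x,y)=\log K(x,x)+\log K(y,y)-2\log K(x,y).$$
We call $D_K$ *Euclidean* if $D_K(x,y)=|z(x)-z(y)|^2$ for some map $z$ from $X$ into a real Hilbert space. We write $D_t=D_{K_t}$.

**Remark 2.2 (Equivalent conditions).** By Schoenberg's theorem [4], the following are equivalent:

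- $D_K$ is Euclidean;
- $\sum_{i,j} c_ic_j\log K(x_i,x_j)\ge0$ whenever $\sum_i c_i=0$;
- $K(x,y)^\alpha$ is positive semidefinite for all $\alpha>0$, that is, $K$ is *infinitely divisible* [5].

The restriction $\sum_i c_i=0$ is needed in the condition of [1], since a positive semidefinite matrix with zero diagonal vanishes. Replacing $K(x,y)$ by $a(x)a(y)K(x,y)$ with $a>0$ leaves $D_K$ unchanged.

**Remark 2.3 (Large times).** On a closed manifold, shift $H$ so that its eigenvalues are $0=\mu_0<\mu_1\le\cdots$, with real orthonormal eigenfunctions $u_j$. Put $r_j=u_j/u_0$. Expanding the logarithm gives
$$D_t(x,y)=\sum_{j\ge1}e^{-t\mu_j}\bigl(r_j(x)-r_j(y)\bigr)^2+O(e^{-2t\mu_1}).$$
The main term is Euclidean.

## 3 Kernel Structure

If $D_K$ is Euclidean, the reproducing kernel Hilbert space $\mathcal H_K$ contains every polynomial in the coordinates of $z$, multiplied by a fixed weight. All our obstructions come from this fact.

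Fix $o\in X$ and translate $z$ so that $z(o)=0$. Let $E$ be the algebraic span of $z(X)$, and define
$$q=\frac{K(\cdot,o)}{\sqrt{K(o,o)}},\qquad \phi_\xi(x)=\langle\xi,z(x)\rangle\quad(\xi\in E).$$
Polarisation gives
$$\langle z(x),z(y)\rangle=\log\frac{K(x,y)K(o,o)}{K(x,o)K(y,o)},\qquad K(x,y)=q(x)q(y)e^{\langle z(x),z(y)\rangle}.\tag{1}$$
Thus each $\phi_\xi$ is a finite linear combination of constants and functions $\log K(\cdot,y)$.

Let $\mathcal F$ be the Fock space, the Hilbert sum of all tensor powers of the complexified closure of $E$. The vectors $\varepsilon(\zeta)=\bigoplus_m\zeta^{\otimes m}/\sqrt{m!}$ satisfy $\langle\varepsilon(\zeta),\varepsilon(\eta)\rangle=e^{\langle\zeta,\eta\rangle}$.

**Proposition 3.1 (Fock representation).** *The formula $(Rv)(x)=q(x)\langle v,\varepsilon(z(x))\rangle$ defines a contraction $R:\mathcal F\to\mathcal H_K$. In particular,*
$$\|q\,\phi_{\xi_1}\cdots\phi_{\xi_m}\|_K\le\sqrt{m!}\,\prod_j|\xi_j|,\qquad \|q\,e^{i\phi_\xi}\|_K\le e^{|\xi|^2/2}.\tag{2}$$

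*Proof.* By (1), the assignment $K(\cdot,x)\mapsto q(x)\varepsilon(z(x))$ preserves inner products. It extends to an isometry $\mathcal H_K\to\mathcal F$, whose adjoint is $R$. For (2), take $v=\sqrt{m!}\,\xi_1\otimes\cdots\otimes\xi_m$ and $v=\varepsilon(i\xi)$. ∎

For $K=K_t$, the vectors $\kappa_x^{t/2}$ span a dense subspace of $L^2$, because $e^{-tH/2}$ is injective. Hence $\mathcal H_K=\operatorname{Dom}e^{tH/2}$ and $\|f\|_K=\|e^{tH/2}f\|$.

## 4 Rigidity

**Theorem 4.1 (Single-time rigidity).** *In the setting of Section 2.1, the following are equivalent.*

*(a) $D_t$ is Euclidean for some $t>0$.*

*(b) $D_t$ is Euclidean for every $t>0$.*

*(c) $\mathcal M$ is isometric to an open subset of $\mathbb R^d$ of full measure, and in suitable Cartesian coordinates $H$ is the usual self-adjoint operator*
$$-\Delta+c+\sum_{j=1}^d\omega_j^2x_j^2\quad\text{on }L^2(\mathbb R^d),\qquad c\in\mathbb R,\quad \omega_j\ge0.$$

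*In that case*
$$D_t(x,y)=\sum_{j=1}^d\frac{\omega_j}{\sinh(2\omega_jt)}\,(x_j-y_j)^2,\tag{3}$$
*where the coefficient is $1/(2t)$ if $\omega_j=0$.*

*Proof sketch.* The complete argument is in Appendix A. The main implication is (a)⇒(c).

**Step 1 (Multipliers).** Multiplication by $e^{i\phi_\xi}$ preserves the analytic vectors of $H$, with explicit bounds.

**Step 2 (The cost of oscillation).** For nonconstant $u$, approximating $qe^{isu}$ requires norm at least $e^{cs^2}$ in $\operatorname{Dom}e^{aH}$. If $u$ is bounded and $qu^m$ has norm $e^{O(m\log m)}$, a Taylor polynomial achieves this with norm $e^{O(s\log s)}$. Such a $u$ must be constant.

**Step 3 (Constant gradients).** The function $w=|\nabla\phi_\xi|^2$ is bounded. Its power $w^m$ is the leading coefficient of $e^{-is\phi_\xi}H^me^{is\phi_\xi}$, a polynomial in $s$. Step 1 bounds this coefficient, and Step 2 then makes $w$ constant.

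**Step 4 (Identification).** Constant gradients give global flat coordinates. Symmetry of $HK_t$ makes $V$ quadratic, and an integration by parts excludes a boundary. ∎

In particular, $D_t$ is not Euclidean at any time, for any potential, if $\mathcal M$ has finite volume or nonzero curvature somewhere. This covers every closed manifold, and hence every limit allowed by the spectral convergence assumption of [1]. It also covers the Swiss roll, although its squared geodesic distance is Euclidean.

**Remark 4.2 (Other random walks).** For positive $\rho\in C^2$, the generator $\Delta+\nabla\log\rho\cdot\nabla$ is conjugate to $\Delta-V$ with $V=\Delta\sqrt\rho/\sqrt\rho$. By Remark 2.2, the two symmetric kernels have the same dissimilarity. So the theorem applies to every such reversible diffusion, whatever density normalisation produced it. If $\rho$ is an invariant probability density, then $\sqrt\rho$ is a positive $L^2$ eigenfunction of $H$. In case (c) it must be Gaussian, so only Ornstein–Uhlenbeck processes remain.

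**Corollary 4.3 (Small patches).** *Suppose $\mathcal M$ and $V$ are real-analytic. If some $D_t$ is Euclidean on a nonempty open set, then (c) holds.*

*Proof.* The Kotake–Narasimhan theorem [14] says that $u$ is analytic if locally $\|P^mu\|_{L^2}\le C^{m+1}(2m)!$ for all $m$, where $P$ is second-order elliptic with analytic coefficients. Here
$$(H_x+H_y)^mK_t=2^m\langle H^m\kappa_y^{t/2},\kappa_x^{t/2}\rangle$$
is locally bounded by $C^{m+1}m!$. Take $o$ in the given open set. Then the logarithm $L(x,y)$ in (1) is analytic on $\mathcal M\times\mathcal M$.

We now use Calabi's continuation argument [10]. A locally defined map with $\langle z(x),z(y)\rangle=L(x,y)$ is smooth, and $|\partial^\alpha z(x)|^2=(\partial_x^\alpha\partial_y^\alpha L)(x,x)$. It is therefore analytic, with radius of convergence bounded below on compact sets in terms of $L$ alone. Its Taylor series satisfies the same identity, so $z$ continues along every path from $o$. Choose one path to each point. The identity theorem, applied in each variable, gives $\langle z(x),z(y)\rangle=L(x,y)$ everywhere. Thus (a) holds. ∎

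## 5 Spectral Filters and Finite Diffusion Depth

### 5.1 An eigenvalue lower bound

Let $X$ be a compact metric space with a finite measure $\nu$ of full support. Suppose a nonempty open set $U\subset X$ is a $d$-dimensional $C^1$ manifold, $d\ge1$, on which $\nu$ has a positive continuous density.

**Theorem 5.1 (Eigenvalue lower bound).** *Let $K>0$ be continuous and symmetric, with each $K(\cdot,y)$ of class $C^1$ on $U$. Suppose $D_K$ is Euclidean and $D_K(x,y)>0$ for distinct $x,y\in U$. Then, for some $c>0$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ on $L^2(\nu)$ satisfy*
$$\lambda_{\binom{m+d}{d}}\ \ge\ \frac{c^{m+1}}{m!}\qquad\text{for all }m\ge0.\tag{4}$$

*Proof.* Let $r$ be the largest dimension of $\{d\phi_\xi(x):\xi\in E\}$ over $x\in U$. Choose unit vectors $\xi_j$ so that $\Phi=(\phi_{\xi_1},\dots,\phi_{\xi_r})$ is a submersion near a maximising point. There every $d\phi_\xi$ lies in the span of the $d\phi_{\xi_j}$, so $z$ is locally constant on the fibres of $\Phi$. Since $z$ is injective on $U$, we get $r=d$. Hence $\Phi_*(q^2\nu)$ dominates a positive multiple of Lebesgue measure on some cube $I\subset\mathbb R^d$.

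Let $P$ be a polynomial of degree at most $m$. Expansion in product Legendre polynomials shows that the absolute values of its coefficients sum to at most $C^{m+1}\|P\|_{L^2(I)}$. By (2), the function $f=qP(\Phi)$ therefore satisfies
$$\|f\|_K\le C_1^{m+1}\sqrt{m!}\,\|f\|_{L^2(\nu)}.$$
These functions form a space of dimension $j=\binom{m+d}{d}$. Some nonzero $f$ in it is orthogonal to the first $j-1$ eigenfunctions. Mercer's expansion gives $\|f\|_{L^2(\nu)}^2\le\lambda_j\|f\|_K^2$, and (4) follows. ∎

**Corollary 5.2 (Spectral filters).** *Let $\mathcal M$ be closed and $V$ smooth. Let $F>0$ satisfy*
$$\frac{-\log F(\mu)}{\sqrt\mu\,\log\mu}\to\infty\qquad(\mu\to\infty).$$
*If the kernel $K$ of $F(H)$ is positive, then $D_K$ is not Euclidean.*

*Proof.* The kernel is smooth. If $D_K(x,y)=0$, equality in Cauchy–Schwarz gives a constant $c$ with $u_j(x)=cu_j(y)$ for every eigenfunction. The eigenfunctions span a dense subspace of $C(\mathcal M)$, so $x=y$. Weyl's law gives $\mu_j\asymp j^{2/d}$. Hence $-\log\lambda_{\binom{m+d}{d}}/(m\log m)\to\infty$, which is incompatible with (4). ∎

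**Remark 5.3 (Sharpness).** On the circle, the kernel $e^{\cos(x-y)}$ has Euclidean dissimilarity. Its Fourier coefficients are the Bessel values $I_m(1)$, so $-\log F(\mu)\sim\frac12\sqrt\mu\log\mu$. The growth rate in the corollary is therefore optimal.

For $H\ge0$, the corollary covers $e^{-tH^\alpha}$ with $1/2<\alpha\le1$. At $\alpha=1/2$, the Poisson kernel of the circle has Euclidean dissimilarity at all times, since its logarithm is a constant plus $2\sum_{m\ge1}m^{-1}e^{-mt}\cos m(x-y)$.

### 5.2 Powers of the Gaussian affinity

Now let $X\subset\mathbb R^p$, with $U$ a $C^1$ submanifold. Let $A(x,y)=e^{-|x-y|^2/\sigma^2}$, and let $A^k$ denote the kernel of its $k$-th operator power on $L^2(\nu)$. At $k=1$ the dissimilarity is $2|x-y|^2/\sigma^2$, which is Euclidean.

**Theorem 5.4 (Finite depth).** *Suppose $X$ lies in an algebraic variety in $\mathbb C^p$ of dimension $d$ and degree $\delta$. If $k^d>\delta$, then $D_{A^k}$ is not Euclidean, for any bandwidth $\sigma$.*

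*Proof.* We first check that the dissimilarity separates points. If $D_{A^k}(x,y)=0$, then $A^k(\cdot,x)=cA^k(\cdot,y)$. The Gaussian has positive Fourier transform, so $A$ is injective on finite signed measures on $X$. Cancelling it $k$ times shows that the point masses at $x$ and $y$ are proportional. Thus $x=y$.

Let $N(m)$ be the dimension of the space of polynomials of degree at most $m$ restricted to $X$. The Hilbert polynomial of the variety gives $N(m)\le(\delta+o(1))m^d/d!$. Truncating the series for $e^{2x\cdot y/\sigma^2}$ at degree $m$ approximates $A$ by a kernel of rank at most $N(m)$. Therefore
$$\lambda_{N(m)+1}(A)\le \frac{C^{m+1}}{(m+1)!}.\tag{5}$$

Choose $\delta^{1/d}<b<k$ and put $m'=\lceil bm\rceil$. For large $m$ we have $\binom{m'+d}{d}>N(m)$. If $D_{A^k}$ were Euclidean, (4) and (5) would give
$$\frac{c^{m'+1}}{m'!}\le\left(\frac{C^{m+1}}{(m+1)!}\right)^k.$$
Taking logarithms yields $(k-b)m\log m\le O(m)$, a contradiction. ∎

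This excludes every $k\ge2$ on the closure of a bounded domain ($\delta=1$) and on spheres of dimension at least two ($\delta=2$), for any positive continuous sampling density. On a torus of revolution ($\delta=4$) it excludes every $k\ge3$. For bounded domains, (5) also shows that (4) is sharp up to the value of $c$.

## 6 Application to Multidimensional Scaling

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\nu$ of full support on a compact metric space $X$. Classical MDS diagonalises $B=-\frac12JDJ$, where $J$ is the centring matrix and $D$ is the matrix of squared dissimilarities.

**Proposition 6.1 (Negative eigenvalues).** *Let $K>0$ be continuous and symmetric, with $D_K$ not Euclidean. Let $S=S^{(n)}$ be symmetric matrices with positive entries. Suppose that, for some numbers $a_i=a_i^{(n)}$,*
$$\max_{i,j}\bigl|\log S_{ij}-\log K(x_i,x_j)-a_i-a_j\bigr|\to0\quad\text{almost surely}.$$
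*Then there is $c>0$ such that, almost surely for large $n$, the matrix $B$ built from $D_S$ has an eigenvalue at most $-cn$, while $\|B\|=O(n)$. If also $\max_i|\log S_{ii}|=o(n)$, the same holds for EntroPath's default matrix, $-\log S_{ij}$ with the diagonal set to zero.*

*Proof.* By Remark 2.2 there are distinct points $y_l$ and numbers $c_l$ with $\sum_l c_l=0$ and
$$\sum_{l,l'} c_lc_{l'}\log K(y_l,y_{l'})=-3\eta<0.$$
Take small disjoint balls about the $y_l$, and let $n_l\asymp n$ be their sample counts. Put $v_i=c_l/n_l$ if $x_i$ lies in the $l$-th ball, and $v_i=0$ otherwise.

Then $Jv=v$, $|v|^2=O(1/n)$ and $\sum_i|v_i|=O(1)$. With entrywise logarithms, $B=J(\log S)J$. Continuity and the hypothesis give $v^\top Bv\le-\eta$ for large $n$, and the Rayleigh quotient gives the eigenvalue bound. Centring removes the terms $a_i+a_j$, so $\|B\|=O(n)$.

The MDS matrix of the default dissimilarity differs from $B/2$ by at most $\frac12\max_i|\log S_{ii}|$ in norm. ∎

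For the full Gaussian affinity matrix $A_n$ at fixed bandwidth and depth, both hypotheses hold with $S=(A_n/\lambda_{\max})^k$ and $K=A^k$. Indeed, $n^{1-k}(A_n^k)_{ij}$ is the integral defining $A^k(x_i,x_j)$ with $\nu$ replaced by the empirical measure. It converges uniformly by equicontinuity, and $\lambda_{\max}\asymp n$. For shrinking bandwidths, the proposition applies whenever the graph kernel converges to a heat kernel in the stated sense.

## 7 Related Work

**Log-diffusion distances.** HeatGeo [3] uses the logarithm of a graph heat kernel, and DTNE [2] uses the normalised logarithmic form with a different kernel. EntroPath [1] supplies the Schrödinger model and the feature-space interpretation that prompted our question.

**Geodesic Gaussian kernels.** The closest rigidity results are due to Feragen, Lauze and Hauberg [6] and Jayasumana et al. [7]. On a complete manifold, $e^{-\alpha d_{\mathcal M}^2}$ is positive semidefinite for all $\alpha>0$ only if the manifold is Euclidean. Li [8] excludes every individual $\alpha$ on closed manifolds that are not simply connected. Through Varadhan's formula [9], these results concern the limit $t\to0$. That limit does not see $V$ and does not control $D_t$ at a given time.

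**Infinitely divisible kernels.** Remark 2.2 and the Fock construction behind Proposition 3.1 are classical [4, 5, 11]. The function $D_K$ is a real counterpart of Calabi's diastasis [10]. Jacob, Knopova, Landwehr and Schilling [15] study the same quantity for symmetric Lévy processes, among which the Cauchy process gives a nonlocal Euclidean example. Conjugating $H$ by exponentials is familiar from Davies's heat-kernel bounds [16]. We use it to control powers of a gradient.

**Kernel eigenvalues and MDS.** Factorial eigenvalue decay for very smooth convolution kernels goes back to Widom [17]. The Hilbert-function argument behind (5) is that of Altschuler and Parrilo [18]. Theorem 5.1 is a lower bound that follows from infinite divisibility. Continuum MDS for geodesic distance is studied in [19].

## 8 Conclusion

The normalised free-energy dissimilarity of a Schrödinger operator is Euclidean at one time only if the operator is a harmonic oscillator, possibly with zero frequencies. On compact spaces the obstruction is spectral: a Euclidean dissimilarity limits how fast the eigenvalues can decay, and heat diffusion exceeds that limit. On a closed manifold, no choice of potential, time or embedding dimension makes the continuum embedding exact.

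**Limitations and future work.** Our results concern exact embeddings, and by Remark 2.3 the defect can be small. We prove that a negative eigenvalue exists but do not count such eigenvalues. On the circle there are infinitely many, since Jacobi's triple product gives
$$\log K_t(x,y)=\text{const}+\sum_{m\ge1}\frac{(-1)^{m-1}}{m\sinh(mt)}\cos m(x-y).$$
We do not know whether this holds on every closed manifold. Theorem 5.4 also leaves open non-algebraic supports and adaptive bandwidths.

# Appendix

## A Proof of Theorem 4.1

Mehler's formula for $-\partial_x^2+\omega^2x^2$ is
$$K_t(x,y)=\Bigl(\frac{\omega}{2\pi\sinh2\omega t}\Bigr)^{1/2}\exp\Bigl(-\frac{\omega[(x^2+y^2)\cosh2\omega t-2xy]}{2\sinh2\omega t}\Bigr).$$
Taking products gives (3), so (c)⇒(b). The implication (b)⇒(a) is trivial.

Assume (a). Rescaling the metric and potential, and adding a constant to $V$, we may take $t=1$ and $H\ge0$. We use the notation of Section 3 with $K=K_1$. By (1), $q$ and every $\phi_\xi$ belong to $\mathcal R$. Put
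$$\mathcal A_a=\operatorname{Dom}e^{aH},\qquad\|f\|_a=\|e^{aH}f\|,\qquad\mathcal A=\bigcup_{0<a\le1}\mathcal A_a .$$
Then $\mathcal H_K=\mathcal A_{1/2}$, $\mathcal A\subset\mathcal R$ and $H\mathcal A\subset\mathcal A$.

### A.1 Step 1: Multipliers

**Lemma A.1.** *For $\xi\in E$ and $0<a\le1$, multiplication by $e^{i\phi_\xi}$ maps $\mathcal A_a$ into $\mathcal A_{a/2}$, and*
$$\|e^{i\phi_\xi}f\|_{a/2}\le e^{a|\xi|^2/2}\|f\|_a .$$

*Proof.* Write $\phi=\phi_\xi$. The map $z$ is continuous because $D_1$ is. For $h\in C_c(\mathcal M)$, define
$$v=\int h(y)q(y)\,\varepsilon\bigl(z(y)+i\xi\bigr)\,dy\in\mathcal F.$$
By (1), $Rv=e^{i\phi}e^{-H}h$. Moreover,
$$\langle z(y)+i\xi,z(y')+i\xi\rangle=\langle z(y),z(y')\rangle-i\phi(y)+i\phi(y')+|\xi|^2 .$$
With $\tilde h=e^{-i\phi}h$, it follows that
$$\|v\|^2=e^{|\xi|^2}\langle e^{-H}\tilde h,\tilde h\rangle\le e^{|\xi|^2}\|h\|^2.$$
Since $R$ is a contraction, $\|e^{i\phi}e^{-H}h\|_{1/2}\le e^{|\xi|^2/2}\|h\|$. Density of $C_c$ and closedness of $e^{H/2}$ give the case $a=1$.

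We now use Heinz's inequality [12]. Let $P,Q\ge0$ be self-adjoint, with $\operatorname{Dom}Q\subset\operatorname{Dom}P$ and $\|Pf\|\le C\|Qf\|$. Then, for $0<a<1$, $\operatorname{Dom}Q^a\subset\operatorname{Dom}P^a$ and $\|P^af\|\le C^a\|Q^af\|$. Apply this with $P=e^{-i\phi}e^{H/2}e^{i\phi}$ and $Q=e^H$. ∎

### A.2 Step 2: The cost of oscillation

**Lemma A.2.** *Let $u\in\mathcal R$ be real and $a>0$. If $f_s\in\mathcal A_a$ and $\|f_s-qe^{isu}\|\to0$ as $s\to\infty$, then*
$$\liminf_{s\to\infty}s^{-2}\log\|f_s\|_a\ \ge\ a\sup_{\mathcal M}|\nabla u|^2 .$$

*Proof.* Let $G_s=s^{-2}e^{-isu}He^{isu}$, and let $G$ be multiplication by $|\nabla u|^2$. For $\chi\in C_c^\infty$, the function $\chi e^{isu}$ is compactly supported and lies in $W^{2,2}$, hence in $\operatorname{Dom}H$. Direct differentiation gives $G_s\chi\to G\chi$ in $L^2$. Thus
$$(G_s-i)^{-1}(G-i)\chi-\chi=(G_s-i)^{-1}(G-G_s)\chi\to0.$$
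Since $C_c^\infty$ is a core for $G$, we have strong resolvent convergence. It implies $F(G_s)\to F(G)$ strongly for every bounded continuous $F$ [13, Theorem VIII.20].

Fix $b<\sup|\nabla u|^2$ and take $F(\lambda)=\min\{1,(\lambda-b)_+\}$. Then
$$e^{-abs^2}\|f_s\|_a\ \ge\ \|F(H/s^2)f_s\|=\|F(G_s)q\|+o(1)\ \longrightarrow\ \|F(G)q\|.$$
The limit is positive, because $q>0$ and $|\nabla u|^2>b$ on a nonempty open set. Now let $b$ increase to the supremum. ∎

**Lemma A.3.** *Let $u\in\mathcal R$ be real with $|u|\le1$. Suppose that for some $a>0$ and $C\ge1$ we have $qu^m\in\mathcal A_a$ and $\|qu^m\|_a\le C(Cm)^m$ for all $m\ge0$, with $0^0=1$. Then $u$ is constant.*

*Proof.* For $s\ge1$, put $N=\lfloor3s\rfloor$ and
$$f_s=q\sum_{m=0}^N\frac{(isu)^m}{m!}.$$
Taylor's remainder formula gives
$$\|f_s-qe^{isu}\|\le\frac{s^{N+1}}{(N+1)!}\|q\|\le(e/3)^{N+1}\|q\|\to0.$$
On the other hand, $\|f_s\|_a\le Ce^s(3Cs)^{3s}=e^{o(s^2)}$. Lemma A.2 gives $\nabla u=0$, and $\mathcal M$ is connected. ∎

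### A.3 Step 3: Constant gradients

**Lemma A.4.** *For every $\xi\in E$, the function $w=|\nabla\phi_\xi|^2$ is constant.*

*Proof.* We may take $|\xi|=1$. Write $\phi=\phi_\xi$. By (2),
$$\|qe^{is\phi}\|_{1/2}\le e^{s^2/2}.\tag{6}$$
Lemma A.2 with $f_s=qe^{is\phi}$ gives $0\le w\le1$.

By Lemma A.1, the operator $H_s=e^{-is\phi}He^{is\phi}$ maps $\mathcal A$ into itself for every real $s$. It is symmetric there. Since $\mathcal A\subset\mathcal R$, differentiation gives
$$H_s=H+sY+s^2w,\qquad Yf=-i\bigl(2\nabla\phi\cdot\nabla f+(\Delta\phi)f\bigr).\tag{7}$$
Both $Y$ and multiplication by $w$ are real linear combinations of $H_{-1},H_0,H_1$. They therefore preserve $\mathcal A$ and are symmetric on it. In particular, $w=(wq)/q\in\mathcal R$.

Fix $m\ge1$. By (7),
$$P(s):=H_s^mq=e^{-is\phi}H^m\bigl(qe^{is\phi}\bigr)$$
is a polynomial in $s$ of degree at most $2m$, whose coefficient of $s^{2m}$ is $qw^m$. Since $\sup_{\lambda\ge0}\lambda^me^{-\lambda/4}\le(2m)^m$, Lemma A.1 and (6) give, for $|s|\le1$,
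$$\|P(s)\|_{1/8}\le e^{1/8}\|H^m(qe^{is\phi})\|_{1/4}\le e^{1/8}(2m)^m\|qe^{is\phi}\|_{1/2}\le e\,(2m)^m .$$

We extract the leading coefficient by a finite difference with step $1/m$:
$$qw^m=\frac{m^{2m}}{(2m)!}\sum_{j=0}^{2m}(-1)^j\binom{2m}{j}P\Bigl(-1+\frac jm\Bigr).$$
Thus $qw^m\in\mathcal A_{1/8}$, and
$$\|qw^m\|_{1/8}\le\frac{(2m)^{2m}}{(2m)!}\,e\,(2m)^m\le e\,(2e^2m)^m .$$
For $m=0$ this bound follows from (6). Lemma A.3 now shows that $w$ is constant. ∎

### A.4 Step 4: Identification of the manifold and the operator

**The manifold.** By Lemma A.4 and polarisation, $\beta(\xi,\eta)=\nabla\phi_\xi(x)\cdot\nabla\phi_\eta(x)$ does not depend on $x$. If $\beta(\xi,\xi)=0$, then $\phi_\xi\equiv\phi_\xi(o)=0$, so $\xi\perp E$ and $\xi=0$. Hence $\xi\mapsto\nabla\phi_\xi(x)$ is injective, and $r:=\dim E\le d$.

Choose a $\beta$-orthonormal basis $\xi_1,\dots,\xi_r$ and put $\Phi=(\phi_{\xi_1},\dots,\phi_{\xi_r})$. This is a $C^1$ submersion whose components have orthonormal gradients, and $z$ is an invertible linear function of $\Phi$.

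We claim that $\Phi$ is injective. Otherwise, take disjoint $C^1$ charts $(\Phi,\Psi)$ and $(\Phi,\Psi')$ around two points with the same image. Product bump functions in these charts, divided by the density of $q\,dx$, give nonzero $h,h'\in C_c(\mathcal M)$ with disjoint supports and
$$\Phi_*(hq\,dx)=\Phi_*(h'q\,dx).$$
By (1), $K(x,y)/q(y)$ depends on $y$ only through $\Phi(y)$. Thus $e^{-H}h=e^{-H}h'$, contradicting the injectivity of $e^{-H}$.

An injective submersion has $r=d$. So $\Phi$ is a length-preserving $C^1$ diffeomorphism onto a connected open set $\Omega\subset\mathbb R^d$ containing $0$. It is smooth by the Myers–Steenrod theorem. Identify $\mathcal M$ with $\Omega$. Then
$$K(x,y)=\exp\bigl(\ell(x)+\ell(y)+x\cdot\Gamma y\bigr),$$
where $\ell=\log q\in\mathcal R$ and $\Gamma$ is symmetric and positive definite.

**The potential.** The function $(HK(\cdot,y))(x)=\langle H\kappa_y^{1/2},\kappa_x^{1/2}\rangle$ is Hermitian in $(x,y)$. It equals $-Q(x,y)K(x,y)$, where
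$$Q(x,y)=|\nabla\ell(x)+\Gamma y|^2+\Delta\ell(x)-V(x).$$
Being real, $Q$ is symmetric. The same is then true of $Q(x,y)-Q(x,0)-Q(0,y)+Q(0,0)$, which gives
$$\bigl(\nabla\ell(x)-\nabla\ell(0)\bigr)\cdot\Gamma y=\bigl(\nabla\ell(y)-\nabla\ell(0)\bigr)\cdot\Gamma x .$$
Taking $d$ linearly independent points $y\in\Omega$ shows that $\nabla\ell$ is affine. Since $\Omega$ is connected, $\ell$ is a polynomial of degree at most two. So is
$$V(x)=|\nabla\ell(x)|^2+\Delta\ell(x)-Q(0,x).$$
We extend $\ell$, $q$ and $V$ to $\mathbb R^d$ by these formulas.

**The boundary.** Take $\phi=x_j$ in (7). Then $Y=-2i\partial_j$ preserves $\mathcal A$ and is symmetric on it. By Lemma A.1, $qe^{i\eta\cdot x}\in\mathcal A$ for every $\eta\in\mathbb R^d$. Symmetry of $Y$ on the pair $qe^{i\eta\cdot x},\,q$ gives
$$\int_\Omega e^{i\eta\cdot x}\bigl(i\eta_jq^2+2q\,\partial_jq\bigr)\,dx=0 .$$
Both $q^2$ and $q\,\partial_jq$ are integrable on $\Omega$. By uniqueness of Fourier transforms,
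$$\partial_j(q^2\mathbf 1_\Omega)=(\partial_jq^2)\mathbf 1_\Omega$$
as distributions on $\mathbb R^d$. Since $q$ is smooth and positive on $\mathbb R^d$, we get $\partial_j\mathbf 1_\Omega=0$ for every $j$. Hence $\Omega$ has full measure.

**The operator.** Now $e^\ell\in L^2(\mathbb R^d)$, so the Hessian of $\ell$ is negative definite and each $K(\cdot,y)$ is a Schwartz function. These functions span a core for $H$. Indeed, the $\kappa_y^{1/2}$ span a dense subspace, and $(H+1)e^{-H/2}$ is bounded with dense range.

Thus $H$ is contained in the closure of the symmetric operator $-\Delta+V$ on Schwartz space. A self-adjoint operator has no proper symmetric extension, so the two coincide.

Finally, let $\chi$ be a real even bump function of norm one. Since $V$ has degree at most two,
$$\langle H\chi(\cdot-a),\chi(\cdot-a)\rangle=V(a)+\text{const}.$$
So $V$ is bounded below, and a rigid motion brings it to the form $c+\sum_j\omega_j^2x_j^2$. This proves (c). ∎
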